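# How the Stationary Density Limits the Memory of Gaussian ARCH Models, with Applications in Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much serial dependence a stationary nonparametric ARCH process with Gaussian innovations can have, given its marginal distribution. The volatility function need only be measurable.

Suppose that volatility is bounded away from zero. With one lag, all processes sharing a stationary density are geometrically strongly mixing if and only if $\limsup_{z\to\infty}\mathbb P(|Z|>2z)/\mathbb P(|Z|>z)<1$. Pareto tails therefore exclude long memory with one lag, and we show that they do not with two.

With $p$ lags, volatility at least one, and a fixed bound $B>1$ on its $s$-th moment, the worst-case mixing coefficient at lag $k$ has exact order $k^{-1/(\theta-1)}(\log k)^{-s/2}$, where $\theta=(1+1/s)^p$. Over the same class, the minimax rate for the stationary density at a point is $n^{-\min(1/2,\,1/\theta)}$ up to logarithmic factors. When $\theta>2$, we also determine the logarithmic factor.

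**JEL Codes:** C14; C22.

**Keywords:** ARCH models; Stationary density; Mixing; Long memory; Minimax estimation.

## 1 Introduction

The autoregressive conditional heteroscedastic (ARCH) models of Engle (1982) produce heavy tails and volatility clustering through a single mechanism. The first feature belongs to the marginal distribution. The second belongs to the dynamics, and in stock returns it is very persistent [Ding et al. (1993)]. Since the two have a common source, one may expect the first to restrict the second.

We call a strictly stationary sequence $\{Z_i\}$ a NARCH($p$) process if

$$Z_i=S_ie_i,\qquad S_i=\sigma(Z_{i-1},\ldots,Z_{i-p}),\tag{1}$$

where $\sigma:\mathbb R^p\to(0,\infty)$ is measurable and $e_i\sim N(0,1)$ is independent of $Z_{i-1},Z_{i-2},\ldots$. Writing $\phi(z;v)$ for the $N(0,v)$ density, the stationary density and its sample analogue are

$$f(z)=\mathbb E\,\phi(z;S_0^2),\qquad f^*(z)=\frac1n\sum_{i=1}^n\phi(z;S_i^2).\tag{2}$$

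For $p=1$, Hernandez-Bejarano and Zhao (2026) insert a kernel estimate of $\sigma$ into $f^*$ and obtain a $\sqrt n$ rate. Besides smoothness and a positive lower bound on $\sigma$, they assume a finite moment and, separately, geometric strong mixing. But (2) shows that $f$ determines the law of $S_0$. Only the assignment of volatility levels to past values remains free. This raises the question studied here: *over all such assignments, how slowly can the process mix?*

Mixing rates for ARCH models have been derived from conditions on the volatility function by Masry and Tjøstheim (1995) for nonparametric models, by Cline and Pu (2004) for threshold models, by Fryzlewicz and Subba Rao (2011) for time-varying and infinite-order models, and by Meitz and Saikkonen (2023) for polynomially ergodic AR–ARCH models. In that literature, moments of the stationary law are typically a by-product of the stability condition. We argue in the opposite direction. For general Markov chains this is impossible, because the copula can be chosen independently of the marginal [see Beare (2010)].

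The closest ideas come from Markov chain Monte Carlo. Tails of the invariant density were related to convergence rates by Mengersen and Tweedie (1996) for Metropolis chains and by Jarner and Tweedie (2003) for chains of random-walk type. Convergence bounds for the slice sampler were obtained by Roberts and Rosenthal (1999) and Natarovskii et al. (2021), and our Lemma 1 can be read as a spectral gap bound for that sampler. To our knowledge, the worst-case problem over volatility functions has not been considered.

We have two goals. The first is to identify the stationary densities that force geometric mixing when $p=1$. The second is to find, for every $p$, the mixing rate guaranteed by a volatility floor and a moment bound, together with the resulting accuracy of density estimation.

Section 2 states the results, and Section 3 gives examples and an application to quantile regression. Proofs are in Appendix A.

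## 2 Main results

Let $\mathcal F_i$ be the sigma field generated by $\{Z_j\}_{j\le i}$. Denote by $\alpha_k$, $\beta_k$ and $\rho_k$ the strong mixing, absolute regularity and maximal correlation coefficients between $\mathcal F_0$ and $\{Z_j\}_{j\ge k}$. We have $\alpha_k\le\min(\beta_k,\rho_k)$. For a Markov chain, $\rho_1$ is the maximal correlation of $Z_0$ and $Z_1$, and $\rho_k\le\rho_1^k$ [Bradley (2005)]. A process is *geometrically mixing* if $\limsup_k\alpha_k^{1/k}<1$.

### 2.1 First-order models with a given stationary density

Let $f(z)=\int\phi(z;x^2)\,\mu(dx)$ for a probability measure $\mu$ on $(0,\infty)$, and let $\mathcal N(f)$ be the set of NARCH(1) processes with stationary density $f$. Write $G$, $\bar G=1-G$ and $g=2f$ for the distribution function, tail and density of $|Z_0|$. Define

$$\kappa=\inf_{a>0}\frac{a\,g(a)}{\min\{G(a),\bar G(a)\}}.\tag{3}$$

This is the Cheeger constant of the law of $\log|Z_0|$ [Bobkov and Houdré (1997)]. We call $\sigma$ *monotone* if, for $z\ne0$, it is a nondecreasing function of $|z|$.

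**Theorem 1.** *For every such $f$, the following hold.*

*(i) All processes in $\mathcal N(f)$ have the same value $\rho(f)$ of $\rho_1$. They satisfy $\rho_k\le\rho(f)^k$, and*

$$1-4\kappa\le\rho(f)\le\frac{2\sqrt{1+\kappa}}{2+\kappa}.\tag{4}$$

*(ii) $\mathcal N(f)$ contains a process with monotone $\sigma$, and for this process $\liminf_k\alpha_k^{1/k}\ge1-4\kappa$.*

*Consequently, every process in $\mathcal N(f)$ is geometrically mixing if and only if $\kappa>0$.*

Theorem 1 needs no lower bound on volatility. With one, the criterion involves only the tail.

**Corollary 1.** *Suppose that $\mu$ is supported on $[\sigma_0,\infty)$ for some $\sigma_0>0$. Every process in $\mathcal N(f)$ is geometrically mixing if and only if*

$$\limsup_{z\to\infty}\frac{\mathbb P(|Z_0|>2z)}{\mathbb P(|Z_0|>z)}<1.\tag{5}$$

*In that case, the autocorrelations of every square-integrable function of $Z_i$ decay geometrically.*

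We note three features of these results.

(a) *No growth condition.* The function $\sigma$ may be discontinuous, and $\sigma(z)/|z|$ may be unbounded at infinity. Given their volatility floor, the mixing requirement in Assumption 2(ii) of Hernandez-Bejarano and Zhao (2026) follows from (5).

(b) *Other innovations.* The upper bound on $\rho_1$ in (4) uses only that $|e_i|$ is distributed as a uniform variable times an independent factor. By Khinchin's representation, it holds for any positive symmetric unimodal innovation density, such as Student's $t$.

(c) *The density cannot force slow mixing.* Under a floor, $\mathcal N(f)$ always has a geometrically mixing member. Take $\sigma=Q\circ F$, where $Q$ is the quantile function of $\mu$ and $F$ is the distribution function of $f$. From any state, $Z_1<0$ with probability $1/2$, and then $S_2\in[\sigma_0,Q(1/2)]$. This gives Doeblin's condition.

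Every regularly varying tail with negative index satisfies (5). Thus no NARCH(1) process with a floor has both Pareto tails and long memory in $|Z_i|^r$. A second lag removes the obstruction.

**Proposition 1.** *For every $\nu>0$, there is a NARCH(2) process with $\sigma\ge1$ such that $\mathbb P(|Z_0|>z)\sim cz^{-\nu}$ for some $c>0$, and $\alpha_k\ge k^{-\nu+o(1)}$ along a subsequence. For each $r>0$ with $2r<\nu<2r+1$, the autocovariances of $|Z_i|^r$ are not absolutely summable.*

### 2.2 Models of any order with a moment bound

Fix $p\ge1$, $s>0$ and $B>1$. Let $\mathcal M$ be the class of NARCH($p$) processes satisfying the following condition.

**Assumption 1.** (i) $\sigma\ge1$. (ii) $\mathbb E S_0^s\le B$.

The value of the floor is a normalization. Condition (ii) is a moment bound on $f$, since $\mathbb E|Z_0|^s=\mathbb E|e_0|^s\,\mathbb ES_0^s$. Put

$$\theta=\Big(1+\frac1s\Big)^p,\qquad\gamma=\frac1{\theta-1},\qquad d_k=k^{-\gamma}(\log k)^{-s/2}.$$

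**Theorem 2.** *There are constants $0<c<C<\infty$, depending only on $(p,s,B)$, such that for all large $k$,*

$$c\,d_k\le\sup_{\mathcal M}\alpha_k\le\sup_{\mathcal M}\beta_k\le C\,d_k.$$

For $p=1$ we have $\gamma=s$. A floor and a finite moment of some order $s>1$ therefore make the mixing coefficients summable.

The exponent has an intuitive explanation. On an event of probability $u$, the moment bound keeps volatility mostly below a multiple of $u^{-1/s}$. The next observation is then of ordinary size on a subevent of probability about $u^{1+1/s}$ or more. To forget its past, the process needs $p$ such observations in a row, which gives $u^\theta$. The slowest process raises its volatility after each of the first $p-1$ of them, as far as the moment bound allows.

### 2.3 Stationary density estimation without a mixing assumption

Fix $z\in\mathbb R$ and let

$$R_n=\inf_{\hat f}\sup_{\mathcal M}\mathbb E|\hat f-f(z)|,$$

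where the infimum is over all estimators based on $Z_1,\ldots,Z_n$. We use the classical Fourier integral estimator [Davis (1975); see Kim (2014) for Gaussian location mixtures],

$$\check f(z)=\frac1n\sum_{i=1}^nK(Z_i-z),\qquad K(y)=\frac{\sin(y\sqrt{\log n})}{\pi y}.\tag{6}$$

It does not depend on $p$, $s$ or $B$.

**Theorem 3.** *The following hold for all large $n$, with constants depending only on $(p,s,B,z)$.*

*(i) If $\theta>2$, then*

$$R_n\asymp\Delta_n:=n^{-1/\theta}(\log n)^{-s(\theta-1)/(2\theta)}.$$

*The maximal risks over $\mathcal M$ of $\check f(z)$ and of the infeasible average $f^*(z)$ both have this order.*

*(ii) If $\theta\le2$, then $cn^{-1/2}\le R_n\le Cn^{-1/2}(\log n)^a$, where $a=1/4$ for $\theta<2$ and $a=1/2$ for $\theta=2$. The estimator $\check f(z)$ satisfies the upper bound. For $\theta<2$, the maximal risk of $f^*(z)$ is $O(n^{-1/2})$.*

Up to logarithms, the parametric rate is thus available uniformly over $\mathcal M$ exactly when

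$$s\ge s_p:=\frac1{2^{1/p}-1}.\tag{7}$$

Below this threshold, the loss comes from memory rather than from smoothing in $p$ dimensions, since $f^*$ uses the true volatilities and suffers equally.

The lower bounds in Theorems 2 and 3 are worst-case statements over a class with no smoothness restriction. They use step functions $\sigma$ that change with $k$ or $n$, and so do not contradict limit theorems for a fixed geometrically mixing process. We do not close the logarithmic gap in (ii).

## 3 Examples

### 3.1 Tails and lags

The Gaussian ARCH(1) process has a Pareto tail [de Haan et al. (1989)]. By Theorem 1 and Corollary 1, all first-order models with its stationary density obey one common geometric mixing bound.

Light tails do not guarantee (5). Let $\mu$ put mass proportional to $2^{-j^3}$ at $a_j=2^{j^2}$, $j\ge1$, so that all moments are finite. At $z_j=2^ja_j$,

$$\bar G(z_j)\le\mathbb P(S_0>a_j)+\exp(-4^j/2),\qquad \bar G(2z_j)\ge\mathbb P(S_0>a_j)\,\mathbb P(|e_0|>2^{-j}).$$

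Hence $\bar G(2z_j)/\bar G(z_j)\to1$, and the monotone process is not geometrically mixing. By Theorem 2, it still mixes faster than any power of $k$.

Table 1 evaluates the exponents. With bounded variance and two lags, the minimax rate is already $n^{-4/9}(\log n)^{-5/9}$.

**Table 1:** Threshold $s_p$, mixing exponent $\gamma$, and estimation exponent $\min(1/2,1/\theta)$.

| $p$ | $s_p$ | Mixing, $s=2$ | Estimation, $s=2$ | Mixing, $s=4$ | Estimation, $s=4$ |
|---|---|---|---|---|---|
| 1 | 1 | 2 | 1/2 | 4 | 1/2 |
| 2 | 2.41 | 4/5 | 4/9 | 16/9 | 1/2 |
| 3 | 3.85 | 8/19 | 8/27 | 64/61 | 1/2 |
| 4 | 5.29 | 16/65 | 16/81 | 256/369 | 256/625 |

### 3.2 Quantile regression

Let $z_\tau=F^{-1}(\tau)$. In an intercept-only quantile regression with geometrically mixing errors, the usual limiting variance is $v(\tau)/f^2(z_\tau)$, where

$$v(\tau)=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(1\{Z_0\le z_\tau\},1\{Z_k\le z_\tau\}\big).$$

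The stationary density controls the numerator as well as the denominator.

**Corollary 2.** *Suppose that $\kappa>0$. Every process in $\mathcal N(f)$ satisfies*

$$v(\tau)\le\tau(1-\tau)\,\frac{1+\rho(f)}{1-\rho(f)}.$$

*If $\sigma$ is monotone and not almost everywhere constant, then $v(\tau)>\tau(1-\tau)$ for all $\tau\ne1/2$.*

Formula (22) of Hernandez-Bejarano and Zhao (2026), stated under an additional independence assumption, has numerator $\tau(1-\tau)$. Their simulation Models 1 and 2 are monotone. In the intercept-only case, that numerator is therefore too small for these models at every quantile other than the median.

## Appendix

## A Proofs

Write $\|Y\|^2=\mathbb EY^2$, $W_i=|Z_i|$ and $q=1+1/s$, and note that $1+q+\cdots+q^{p-1}=s(\theta-1)$. The positive constants $c$ and $C$ may change from line to line.

**Lemma 1.** *Let $W=UT$ have distribution function $G$, where $U$ is uniform on $(0,1)$ and independent of $T>0$. If $\kappa>0$, then for every square-integrable $h(W)$,*

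$$\operatorname{Var}\big(\mathbb E[h(W)\mid T]\big)\le\frac{4(1+\kappa)}{(2+\kappa)^2}\operatorname{Var}h(W).$$

*Proof.* By approximation, assume that $h$ is bounded and continuous. The conditional mean and variance given $T=t$ are

$$m(t)=\frac1t\int_0^th,\qquad V(t)=\frac1t\int_0^th^2-m^2(t).$$

Differentiation gives $tm'=h-m$ and $(tV)'=(h-m)^2$. Hence $V(t)=t^{-1}\int_0^t(h-m)^2$, and

$$\mathcal E:=\mathbb EV(T)=\|h(W)-m(W)\|^2=\|Wm'(W)\|^2.$$

We now follow the usual proof of Cheeger's inequality. Let $a_0$ be the median of $W$ and $m_0=m-m(a_0)$. Integrating by parts on each side of $a_0$, and using (3) and the Cauchy–Schwarz inequality,

$$\|m_0(W)\|^2\le2\int_0^\infty|m_0m'|\min(G,\bar G)\le\frac2\kappa\,\|m_0(W)\|\sqrt{\mathcal E}.$$

By the triangle inequality, $\|h(W)-m(a_0)\|\le(1+2/\kappa)\sqrt{\mathcal E}$. Therefore $\mathcal E\ge\kappa^2(2+\kappa)^{-2}\operatorname{Var}h(W)$. The result follows from $\operatorname{Var}m(T)=\operatorname{Var}h(W)-\mathcal E$. □

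**Lemma 2.** *Consider a NARCH(1) process with monotone $\sigma$. For $a>0$, let $I_i=1\{W_i>a\}$ and $\lambda(a)=\operatorname{Corr}(I_0,I_1)$. Then $\lambda(a)\ge0$, strictly unless $\sigma$ is almost everywhere constant, and*

$$\operatorname{Corr}(I_0,I_k)\ge\lambda(a)^k,\qquad1-\lambda(a)\le\frac{2a\,g(a)}{G(a)\bar G(a)}.$$

*Proof.* Let $\chi(w)=\mathbb P(W_0>a\mid W_1=w)$. Then

$$\frac{\chi(w)}{1-\chi(w)}=\frac{\int_a^\infty\phi(w;\sigma^2(x))g(x)\,dx}{\int_0^a\phi(w;\sigma^2(x))g(x)\,dx}.$$

After division by $\phi(w;\sigma^2(a))$, the numerator is nondecreasing in $w>0$ and the denominator is nonincreasing. So $\chi$ is nondecreasing, and it is strictly increasing unless $\sigma$ is almost everywhere constant. This gives the sign of $\lambda(a)$.

Let $\psi$ be bounded and nondecreasing. Conditionally on $I_1$, the variables $\chi(W_1)$ and $\psi(W_1)$ have nonnegative covariance, by Chebyshev's association inequality. Also, $\mathbb E[\chi(W_1)\mid I_1]=\mathbb E[I_0\mid I_1]$ is affine in $I_1$ with slope $\lambda(a)$. Hence

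$$\operatorname{Cov}(I_0,\psi(W_1))=\operatorname{Cov}(\chi(W_1),\psi(W_1))\ge\lambda(a)\operatorname{Cov}(I_1,\psi(W_1)).$$

Because $W_{i+1}=\sigma(W_i)|e_{i+1}|$, the function $\psi(w)=\mathbb P(W_k>a\mid W_1=w)$ is nondecreasing. This choice gives $\operatorname{Cov}(I_0,I_k)\ge\lambda(a)\operatorname{Cov}(I_0,I_{k-1})$, which proves the first inequality.

For the second, stationarity gives

$$J:=(1-\lambda(a))G(a)\bar G(a)=\mathbb P(W_0>a,W_1\le a)=\mathbb P(W_0\le a,W_1>a).$$

Put $X=a/S_1$, so that $ag(a)=\mathbb E[2X\phi(X;1)]$. We have $\mathbb P(|e_1|\le x)\le4x\phi(x;1)$ for $x\le1$, and $\mathbb P(|e_1|>x)\le2x\phi(x;1)$ for $x\ge1$.

If $\sigma(a)\ge a$, then $W_0>a$ implies $X\le1$, and we use the first expression for $J$. Otherwise $W_0\le a$ implies $X>1$, and we use the second. In both cases $J\le2ag(a)$. □

**Lemma 3.** *If $1\le a,a'\le t$, then $\int\min\{\phi(y;a^2),\phi(y;a'^2)\}\,dy\ge\sqrt{\log t}/(2t)$.*

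*Proof.* For $y^2\le2\log t$,

$$\log\frac{t\,\phi(y;a^2)}{\phi(0;1)}\ge(1-a^{-2})\log t-\log a\ge-a^{-2}\log a\ge-\frac15.$$

Thus both densities exceed $1/(4t)$ on this interval. □

The next lemma constructs the slowest processes. Rare, long-lived volatility regimes are a known source of persistence [Liu (2000)]. Here they must be produced by finitely many lags under a moment constraint.

**Lemma 4.** *For every sufficiently small $u>0$, there are a process in $\mathcal M$ and a number $b>0$ such that the events $H_i=\{\max(W_i,\ldots,W_{i-p+1})>b\}$ satisfy:*

*(i) $u/2\le\mathbb P(H_0)\le pu$;*

*(ii) $S_{i+1}=1$ off $H_i$, and $S_{i+1}\ge cu^{-1/s}$ on $H_i$;*

*(iii) $\varepsilon:=\mathbb P(|e_0|>b)\le Cu^\theta\{\log(1/u)\}^{s(\theta-1)/2}$.*

*Proof.* Let $\delta=(B-1)/p$ and $u\le\min(\delta,1/p)$. For $b>0$, define $w_1=u$ and

$$a_l=(\delta/w_l)^{1/s},\qquad w_{l+1}=w_l\,\mathbb P(a_l|e_0|\le b),\qquad1\le l\le p.$$

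Then $1\le a_1\le\cdots\le a_p$. The number $w_{p+1}$ is continuous in $b$, with limits $0$ and $u$ at $0$ and $\infty$. We can therefore choose $b$ so that $w_{p+1}=\varepsilon$.

Since $\varepsilon\le u$, we have $b\ge1$ for small $u$, and so

$$cw_l^q\le w_{l+1}\le Cb\,w_l^q.$$

The lower bound gives $cu^\theta\le\varepsilon\le\exp(-b^2/2)$, whence $b\le C\sqrt{\log(1/u)}$. The upper bound gives $\varepsilon\le Cu^\theta b^{s(\theta-1)}$, which proves (iii).

For $x\in\mathbb R^p$, let $\ell(x)$ be the smallest $l$ with $|x_l|>b$, or $p+1$ if there is none. Set $a_{p+1}=1$ and $\sigma(x)=a_{\ell(x)}$, so that (ii) holds. Since $1\le\sigma\le a_p$, the $p$-step kernel satisfies Doeblin's condition, and a stationary solution exists.

The sequence $\ell(Z_i,\ldots,Z_{i-p+1})$ is an irreducible Markov chain. From $l$ it moves to $\min(l+1,p+1)$ with probability $\mathbb P(a_l|e_0|\le b)$, and otherwise to $1$. Because $w_{p+1}=\varepsilon$, its stationary law is proportional to $(w_1,\ldots,w_p,1)$. This gives (i), and also $\mathbb ES_0^s\le1+p\delta=B$. □

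*Proof of Theorem 1.* Let $Ah(x)=\mathbb Eh(xe_1)$. Since $\mathbb E[h(Z_1)\mid Z_0]=Ah(S_1)$,

$$\rho_1^2=\sup_h\frac{\operatorname{Var}Ah(S_1)}{\operatorname{Var}h(Z_1)}.$$

This depends only on the law of $S_1$. The characteristic function of $f$ is $\mathbb E\exp(-t^2S_1^2/2)$, so that law is $\mu$ by uniqueness of Laplace transforms.

Next, $|e_1|$ has the law of $UR$, where $U$ is uniform on $(0,1)$ and $R^2\sim\chi^2_3$ is independent of $U$. Take $(U,R)$ independent of $S_1$, and put $T=S_1R$ and $\tilde h(w)=\{h(w)+h(-w)\}/2$. Then $Ah(S_1)$ is the conditional expectation of $\mathbb E[\tilde h(UT)\mid T]$ given $S_1$. Moreover, $\operatorname{Var}\tilde h(UT)\le\operatorname{Var}h(Z_1)$. Lemma 1 gives the upper bound in (4), which is trivial when $\kappa=0$.

For (ii), set $\sigma(z)=Q(G(|z|))$ for $z\ne0$ and $\sigma(0)=1$. If $Z_0$ has density $f$, then $\sigma(Z_0)$ has law $\mu$, so $Z_1$ has density $f$. This defines a monotone member of $\mathcal N(f)$.

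By Lemma 2, this process has $\alpha_k\ge G(a)\bar G(a)\lambda(a)^k$ for every $a$. Since $G\bar G\ge\min(G,\bar G)/2$, the same lemma gives $\sup_a\lambda(a)\ge1-4\kappa$. This proves (ii). The lower bound in (4) follows from $\rho(f)\ge\lambda(a)$. □

*Proof of Corollary 1.* Under the floor, $g$ is positive and continuous on $[0,\infty)$, and $ag(a)/G(a)\to1$ as $a\to0$. Thus $\kappa>0$ if and only if $\liminf_{a\to\infty}ag(a)/\bar G(a)>0$.

If $ag(a)/\bar G(a)\ge c$ for large $a$, integration gives $\bar G(2a)\le2^{-c}\bar G(a)$. Conversely, $g$ is decreasing, so $ag(a)\ge\bar G(a)-\bar G(2a)$. Hence $\kappa>0$ is equivalent to (5), and Theorem 1 applies. □

*Proof of Proposition 1.* Choose $b_1\ge2$ so large that $\exp\{b^2/(2\nu+2)\}\ge2b$ for all $b\ge b_1$. Define

$$a_j=\exp\{b_j^2/(2\nu+2)\},\qquad b_{j+1}=a_j^2,\qquad J_j=(b_j,b_{j+1}].$$

Let $T_j=\{x\in\mathbb R^2:|x_1|,|x_2|\in J_j\}$ and $\Gamma=\{x:0<|x_1|\le1,\ |x_2|\le1\}$. Set

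$$\sigma(x)=a_j\ \text{ on }T_j,\qquad\sigma(x)=|x_1|^{-1/\nu}\ \text{ on }\Gamma,\qquad\sigma(x)=1\ \text{ elsewhere}.$$

The chain $X_i=(Z_i,Z_{i-1})$ leaves $T_j$ with probability $\eta_j=\mathbb P(a_j|e_0|\notin J_j)\asymp b_j/a_j$. It can enter $T_j$ only from a state with $|x_1|\in J_j$ and $|x_2|\notin J_j$. There $\sigma=1$, and the entry probability is $\varepsilon_j=\mathbb P(|e_0|\in J_j)\asymp a_j^{-\nu-1}/b_j$.

*Existence.* The chain is Lebesgue irreducible. Let $O$ be the complement of $\bigcup_jT_j$. From any $x\in O$, the next state has $\sigma=1$ with probability bounded below: use $\{W_1>1\}$ if $x\in\Gamma$, and $\{1<Z_1<2\}$ otherwise. Since $\sigma=1$ whenever $1<x_1<2$, the three-step density from $O$ is uniformly bounded below on $(1,2)^2$. So $O$ is a small set.

The function $V=\sum_j\eta_j^{-1}1_{T_j}$ is finite and vanishes on $O$. The expectation $\mathbb E[V(X_1)\mid X_0=x]$ equals $V(x)-1$ off $O$, and is at most $\sup_j\varepsilon_j/\eta_j<\infty$ on $O$. By Foster's criterion [Meyn and Tweedie (2009), Theorem 11.3.4], these properties imply that a stationary law exists.

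*Tail.* Since $S_0\ge1$, dominated convergence gives

$$\mathbb P(X_0\in\Gamma,S_1>x)=\mathbb P(W_{-1}\le1,W_0<x^{-\nu})\sim c_1x^{-\nu},\tag{8}$$

where $c_1=2\phi(0;1)\,\mathbb E[S_0^{-1}1\{W_{-1}\le1\}]>0$. Let $m_j=\mathbb P(X_0\in T_j)$. Stationarity gives

$$m_j\eta_j=\varepsilon_j\,\mathbb P(W_0\in J_j,W_{-1}\notin J_j).$$

The last event contains $\{X_{-1}\in\Gamma,\ b_j<S_0\le2b_j,\ 1<|e_0|\le2\}$. By (8), its probability is at least $cb_j^{-\nu}$ for large $j$. Hence

$$c\,a_j^{-\nu}b_j^{-2-\nu}\le m_j\le C\,a_j^{-\nu}b_j^{-2}.$$

It follows that $\sum_{j:a_j>x}m_j=o(x^{-\nu})$, so $\mathbb P(S_0>x)\sim c_1x^{-\nu}$. Dominated convergence then gives $\mathbb P(W_0>x)\sim c_1\mathbb E|e_0|^\nu x^{-\nu}$.

*Memory.* Let $n_j=\lfloor1/\eta_j\rfloor$, so that $a_j=n_j^{1+o(1)}$ and $m_j=n_j^{-\nu+o(1)}$. The event $A_j=\{X_0,\ldots,X_{n_j+1}\in T_j\}$ has probability $m_j(1-\eta_j)^{n_j+1}\ge cm_j$. Therefore $\alpha_{n_j}\ge cm_j-m_j^2=n_j^{-\nu+o(1)}$.

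Given $A_j$, each of $W_1,\ldots,W_{n_j}$ has the law of $a_j|e_0|$ conditioned to lie in $J_j$. Its $r$-th moment is thus at least $ca_j^r$. For $2r<\nu$ and large $j$, Jensen's inequality on $A_j$ yields

$$\operatorname{Var}\Big(\sum_{i=1}^{n_j}W_i^r\Big)\ge c\,m_jn_j^2a_j^{2r}=n_j^{2+2r-\nu+o(1)}.$$

If $\nu<2r+1$, this is not $O(n_j)$, so the autocovariances are not absolutely summable. □

*Proof of Theorem 2.* *Upper bound.* We use stepwise maximal coupling, as Doukhan and Neumann (2019) do under a contraction condition. Here stationarity of both copies takes the place of contraction.

Start from independent copies $\{Z_i\}_{i\le0}$ and $\{Z_i'\}_{i\le0}$ of the stationary past. For $i\ge1$, given both histories, draw $(Z_i,Z_i')$ from a maximal coupling of $N(0,S_i^2)$ and $N(0,S_i'^2)$. Each sequence has the stationary law, and $\{Z_i'\}$ is independent of $\mathcal F_0$.

Let $D_m$ be the event that $Z_i\ne Z_i'$ for some $m-p<i\le m$. Off $D_m$, the sequences agree from then on. So the events $D_m$ decrease, and $\beta_k\le\mathbb P(D_k)$.

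Fix $m$ with $v=\mathbb P(D_m)>0$, and define

$$v_l=\mathbb P\big(D_m\cap\{Z_{m+i}=Z_{m+i}',\ 1\le i\le l\}\big),\qquad t_l=(4B/v_l)^{1/s}.$$

By stationarity and Markov's inequality, $\max(S_{m+l+1},S_{m+l+1}')>t_l$ with probability at most $v_l/2$. Lemma 3 and $v_l\le v$ then give

$$v_{l+1}\ge\frac{v_l}2\cdot\frac{\sqrt{\log t_l}}{2t_l}\ge c\,v_l^q\sqrt{\log(4/v)}.$$

We iterate $p$ times and use $v_p=\mathbb P(D_m\setminus D_{m+p})$. The numbers $u_j=\mathbb P(D_{jp})$, as long as they are positive, therefore satisfy

$$u_j-u_{j+1}\ge c\,u_j^\theta\{\log(4/u_j)\}^{s(\theta-1)/2}.$$

Consequently, at most $1+C(2^ll^{-s/2})^{\theta-1}$ of them lie in $(2^{-l},2^{1-l}]$, for each $l\ge1$. Summing over $l$,

$$\#\{j\ge0:u_j>x\}\le C\big[x\{\log(1/x)\}^{s/2}\big]^{-1/\gamma},\qquad0<x\le\tfrac12.$$

Take $x=C'd_j$ with $C'$ large. For large $j$ the right side is at most $j$, so $u_j\le C'd_j$. This gives $\beta_k\le Cd_k$.

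*Lower bound.* Take the process in Lemma 4. By stationarity, $\mathbb P(H_i\setminus H_{i+1})=\mathbb P(H_{i+1}\setminus H_i)\le\varepsilon$. The event $H_{k+p-1}$ depends only on $\{Z_i\}_{i\ge k}$, so

$$\alpha_k\ge\mathbb P(H_0\cap H_{k+p-1})-\mathbb P(H_0)^2\ge u/2-(k+p)\varepsilon-p^2u^2.$$

Let $u=c_0d_k$. For large $k$, Lemma 4(iii) gives $(k+p)\varepsilon\le Cc_0^{\theta-1}u$, with $C$ independent of $c_0$. For small enough $c_0$, we obtain $\alpha_k\ge u/4$. □

*Proof of Theorem 3.* *Upper bounds.* The Fourier transform of $K$ is the indicator of $[-\sqrt{\log n},\sqrt{\log n}]$. Since $S_i\ge1$,

$$\big|\mathbb E[K(Z_i-z)\mid\mathcal F_{i-1}]-\phi(z;S_i^2)\big|\le\frac1\pi\int_{\sqrt{\log n}}^\infty\exp(-t^2/2)\,dt\le n^{-1/2}.$$

Also, $\mathbb EK^2(Z_i-z)\le\phi(0;1)\int K^2\le\sqrt{\log n}$. Orthogonality of martingale differences yields

$$\mathbb E|\check f(z)-f^*(z)|\le Cn^{-1/2}(\log n)^{1/4}.\tag{9}$$

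Let $Y_i=\phi(z;S_i^2)-f(z)$, so that $|Y_i|\le1$, and let $\omega_l=\mathbb E|\mathbb E(Y_l\mid\mathcal F_0)|$. The sequence $\omega_l$ is nonincreasing, and $\omega_l\le2\beta_{l-p}$ for $l>p$. By Theorem 2, $\omega_l\le Cd_l$ for $l\ge2$.

For $m\ge2$, put $Y_i'=Y_i-\mathbb E(Y_i\mid\mathcal F_{i-m})$. Conditioning on $\mathcal F_0$ shows that $\mathbb E(Y_0'Y_l')=0$ for $l\ge m$, and that $|\mathbb E(Y_0'Y_l')|\le2(\omega_l+\omega_m)\le4\omega_l$ for $0\le l<m$. Hence

$$\mathbb E|f^*(z)-f(z)|\le\omega_m+\Big(\frac8n\sum_{l=0}^{m-1}\omega_l\Big)^{1/2}.\tag{10}$$

If $\theta<2$, then $\gamma>1$, and $m=n$ makes (10) $O(n^{-1/2})$. If $\theta=2$, the same choice gives $O(\sqrt{\log n/n})$.

If $\theta>2$, then $\gamma<1$, and the sum in (10) is $O(md_m)$. The choice $m=\lceil n\Delta_n\rceil$ gives $d_m\asymp\Delta_n$, so (10) is $O(\Delta_n)$. Together with (9), this proves all the upper bounds.

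*Lower bounds.* We use Le Cam's two-point inequality. If two laws of the sample are within total variation distance $1/2$ and their values of $f(z)$ differ by $D$, then every estimator has risk at least $D/4$ under one of them.

Compare $\sigma\equiv1$ with the process in Lemma 4 for $u=c_0\Delta_n$. For large $n$, we have $n\varepsilon\le Cc_0^\theta$. On the event

$$H_0^c\cap\Big\{\max_{1\le i\le n}|e_i|\le b\Big\},$$

that process has $S_i=1$ and $Z_i=e_i$ for $1\le i\le n$. For small $c_0$, this event has probability at least $1-pu-n\varepsilon\ge1/2$. The total variation distance is therefore at most $1/2$. On the other hand, Lemma 4(i) and (ii) give

$$\phi(z;1)-f(z)=\mathbb E\big[1_{H_0}\{\phi(z;1)-\phi(z;S_1^2)\}\big]\ge cu.$$

Thus $R_n\ge c\Delta_n$. On the same event $f^*(z)=\phi(z;1)$, so $f^*(z)$ also has risk at least $c\Delta_n$.

Finally, take a constant volatility in $(1,B^{1/s})$ at which $\partial\phi(z;\sigma^2)/\partial\sigma\ne0$, and perturb it by a small multiple of $n^{-1/2}$. The two-point inequality gives $R_n\ge cn^{-1/2}$. □

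*Proof of Corollary 2.* The covariance at lag $k$ is at most $\tau(1-\tau)\rho(f)^{|k|}$ in absolute value, and summing gives the upper bound.

For monotone $\sigma$ and $k\ge1$, the signs of $Z_0$ and $Z_k$ are independent, symmetric, and independent of $(W_0,W_k)$. For $\tau\ne1/2$ and $a=|z_\tau|$, the covariance at lag $k$ therefore equals $\operatorname{Cov}(I_0,I_k)/4$. This is positive by Lemma 2. □
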